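# ADAPTIVE ESTIMATION IN SPATIAL REGRESSION WITH AN UNKNOWN STATIONARY ERROR FIELD

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider identified regression and spatial-lag models on a growing lattice, with an error field of unknown law. Covariates and errors are independent of each other and jointly stationary and ergodic, and the covariates have a bounded spectral density. We construct one estimator that is asymptotically as precise as if the whole error law were known, for every error field with finite one-site conditional Fisher information. Its covariance is estimated consistently. No mixing condition, Markov property, linear representation or error moment is required. The spectral condition is sharp: if an ergodic Gaussian covariate violates it, no estimator matches generalized least squares for all Gaussian errors of finite information. For square-integrable errors, an accompanying predictor converges to the best nonlinear predictor at a randomly held-out site.

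## 1. Introduction

Spatial dependence complicates inference on covariate effects, but it also carries information. Neighbouring observations reveal part of the error at a site, and removing that part makes the effects easier to measure. This is the principle behind neighbour adjustment in field trials (Bartlett, 1978). The difficulty is that the form of the dependence is seldom known.

Existing theory treats this difficulty in three ways. Robust covariance estimation and resampling give valid inference without seeking efficiency (Lahiri and Zhu, 2006; Kelejian and Prucha, 2007). Spectral methods reproduce generalized least squares (GLS) with an unknown covariance (Hannan, 1963), but use second moments only. Adaptive estimators attain the full likelihood bound. They were obtained for independent errors by Stone (1975) and Bickel (1982), for time series by Kreiss (1987), Drost et al. (1997) and Hallin et al. (1999), and for spatial autoregressions by Robinson (2010). In these dependent models, a parametric transformation reduces the errors to independent innovations.

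García Arancibia, Llop and Lovatto (2026) propose to leave the dependence unspecified. They combine linear covariate effects with an unknown function of the $k$ nearest responses; see also Gao et al. (2006). Their analysis fixes $k$ and assumes smoothness and polynomial mixing. They list variance estimation, more general dependence and random locations as open directions. Their proposal raises a basic question: how much precision is lost by specifying nothing about the dependence? We answer it for exogenous covariates, letting the unknown function act on the errors at all other sites.

We make three contributions, all for stationary ergodic data with covariates independent of the errors. First, a bounded covariate spectrum and finite conditional Fisher information imply local asymptotic normality, with no mixing assumption on either field. Second, under the same conditions one explicit estimator attains the bound for a known error law and gives asymptotically valid confidence regions. To our knowledge both results are new even for time series. Third, for Gaussian covariates the spectral condition is necessary as well as sufficient for matching GLS over all Gaussian errors with a spectral density and finite information.

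Several tools are borrowed. Discretized one-step estimation is due to Le Cam (see van der Vaart, 1998). Score matching is due to Cox (1985) and Hyvärinen (2005), and Jin (1992) used it for adaptation. We use Stein's characteristic-function argument as in Bolthausen (1982), and the coding sets of Besag (1974). Comets and Janžura (1998) showed that conditional centring can replace mixing for Markov fields. Our prediction result is a spatial relative of those of Morvai et al. (1996) and Weissman et al. (2005). The new point is that the bounded covariate spectrum lets us replace a score of infinite range by a local one, with no rate of approximation. Integration by parts then controls the entire likelihood ratio.

Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Model and estimators

### 2.1 Semiparametric spatial autoregressive model

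Let $\mathcal D_n=\{1,\dots,n\}^d$ and $N=n^d$. Each site $i\in\mathbb Z^d$ has covariates $X_i\in\mathbb R^p$. For known coefficient functions $a_j$ and $t\in\Theta\subset\mathbb R^q$, put
$$m_i(t)=\sum_{j\in\mathbb Z^d}a_j(t)^TX_{i+j},\qquad m_i^c(t)=m_i(t)-\mathbb E\,m_i(t).$$
The model is
$$Y_i=m_i^c(\theta)+Z_i. \tag{2.1}$$
The errors need not be centred, so they contain the intercept. We observe the covariates and the pairs $(W_i,W_iY_i)$, $i\in\mathcal D_n$, where $W_i\in\{0,1\}$ indicates whether site $i$ is sampled. The sampled set may be irregular or clustered, and may depend on $Z$.

Linear regression is the case $m_i(\beta)=X_i^T\beta$. The spatial-lag model $Y=\rho VY+X\beta+\varepsilon$, with $V$ a fixed local averaging operator and $|\rho|<1$, has $m(\rho,\beta)=(I-\rho V)^{-1}X\beta$. There $Z$ is the reduced-form error.

Write $\zeta_i=(W_i,W_iZ_i)$. For integrable errors define
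$$r_i=\mathbb E[W_iZ_i\mid W,\ \zeta_j,\ j\ne i].$$
At sampled sites, (2.1) becomes the autoregression $Y_i=m_i^c(\theta)+r_i+\epsilon_i$. Here $r_i$ is an unknown function of all the other errors and $\epsilon_i$ is conditionally centred.

### 2.2 Notation and definition of estimators

A *test function* $g$ depends on finitely many coordinates $(w_j,z_j)\in\{0,1\}\times\mathbb R$. It is bounded and smooth in the $z_j$, with bounded derivatives of every order. Its translate to site $i$ is $g_i$. We put
$$\partial_j=w_j\,\partial/\partial z_j,\qquad \zeta\oplus u=\big(W_i,W_i(Z_i+u_i)\big)_i .$$
Distances between sites are measured in the maximum norm.

Take the sines and cosines of all rational linear forms in finitely many coordinates. Rescale each so that it is bounded by one, as are the sum of its absolute first derivatives and the sum of its absolute second derivatives. List them as $\phi^1,\phi^2,\dots$, with $\phi^l$ involving only sites $|j|\le l$.

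By cutting off, periodizing and taking Fejér means, any test function is a bounded pointwise limit of elements of their span, together with its first derivatives. In particular, the span is dense in $L^2$ of every law.

Let $K\to\infty$ with $K=n^{o(1)}$, and put $\phi=(\phi^1,\dots,\phi^K)^T$. We set $\phi_i=0$ unless the $K$-neighbourhood of $i$ lies in $\mathcal D_n$. Unmarked sums are over $\mathcal D_n$, and bars denote averages over it.

**Step 1.** Minimize $\sum W_i\log\cosh\{Y_i-m_i(t)+\bar m(t)\}$ over $\Theta$. Round the minimizer to the grid $N^{-1/2}\mathbb Z^q$ and call the result $\tilde\theta$.

**Step 2.** For given $t$, evaluate the features at the residual field $(W_i,W_i\{Y_i-m_i(t)\})_i$, and compute
$$\hat\gamma=\Big(\frac1N\sum\phi_i\phi_i^T+\frac IK\Big)^{-1}\frac1N\sum\partial_i\phi_i,\qquad \hat\psi_i=\hat\gamma^T\phi_i . \tag{2.2}$$

**Step 3.** Let $\hat U_i=\dot m_i(t)-\bar{\dot m}(t)$, where the dot denotes the gradient in $t$. For a cube $B$ put $\hat S_B(t)=|B|^{-1/2}\sum_{i\in B}\hat U_i\hat\psi_i$. Place $M=\lfloor n/\ell\rfloor^d$ disjoint cubes of side $\ell=\lfloor\sqrt n\rfloor$ in $\mathcal D_n$, and set
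$$\hat{\mathcal I}(t)=\frac1M\sum_B\hat S_B\hat S_B^T+\frac{|\hat\gamma|^2}{KN}\sum\hat U_i\hat U_i^T .$$

**Step 4.** Define
$$\hat\theta=\tilde\theta+N^{-1/2}\,\hat{\mathcal I}(\tilde\theta)^{-1}\hat S_{\mathcal D_n}(\tilde\theta). \tag{2.3}$$
If this is undefined, put $\hat\theta=\tilde\theta$.

To predict at a site $s_0$, treat it as unsampled and compute $\tilde\theta$ from the remaining data. Let $\phi_i^-$ be $\phi_i$ evaluated at the residual field with its $i$-th entry replaced by $(0,0)$. The predictor is
$$\hat Y_{s_0}=m_{s_0}(\tilde\theta)+(\phi_{s_0}^-)^T\Big(\frac1N\sum W_i\phi_i^-(\phi_i^-)^T+\frac IK\Big)^{-1}\frac1N\sum W_i\phi_i^-\{Y_i-m_i(\tilde\theta)\}. \tag{2.4}$$

## 3. Assumptions and main results

### 3.1 Technical assumptions

Put $U_i(t)=\dot m_i^c(t)$, $U_i=U_i(\theta)$ and $\Gamma=\mathbb E\,U_0U_0^T$.

1. The fields $X$ and $\zeta$ are independent. The pair $(X,\zeta)$ is stationary and ergodic, and $\mathbb P(W_0=1)>0$.

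2. The field $X$ is square integrable and has a bounded spectral density. That is, $\operatorname{Var}(\sum_i v_i^TX_i)\le C\sum_i|v_i|^2$ for all finitely supported $v$.

3. The set $\Theta$ is compact and convex, and $\theta$ is an interior point. Each $a_j$ is $C^2$, with $|a_j|+|\dot a_j|+|\ddot a_j|\le Ce^{-c|j|}$ on $\Theta$ for some $c>0$. The matrix $\Gamma$ is positive definite, and $\operatorname{Var}\{m_0(t)-m_0(\theta)\}>0$ for $t\ne\theta$.

4. The conditional Fisher information
$$J=\sup_g\{2\,\mathbb E\,\partial_0g(\zeta)-\mathbb E\,g(\zeta)^2\}$$
is finite, the supremum being over test functions.

Assumption 4 says that $|\mathbb E\,\partial_0g|\le J^{1/2}\|g\|_2$. By the Riesz theorem there is a stationary $\zeta$-measurable field $\psi$, the *score*, such that
$$\mathbb E\,\partial_ig=\mathbb E\,\psi_ig\quad\text{for every test function }g. \tag{3.1}$$
It satisfies $\mathbb E\psi_0=0$ and $\mathbb E\psi_0^2=J$.

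**Remark 1.** Assumption 4 holds if the conditional density of $Z_0$, given $W$ and the other sampled errors, has Fisher information with finite mean. For a Gaussian field with spectral density $f$ it suffices that $\int1/f<\infty$. It also holds for *any* field to which an independent i.i.d. Gaussian nugget is added.

Assumption 2 holds if the covariances of $X$ are absolutely summable. Joint ergodicity holds, for example, when $\zeta$ is ergodic and $X$ is i.i.d. or is Gaussian with a spectral density.

**Remark 2.** We take the covariates to be known wherever the filter needs them. If they are known only on $\mathcal D_n$, one can discard responses within $\log^2n$ of the boundary and cut the filter at that distance. By Assumption 3, this changes $m_i$ and its derivatives by less than any power of $1/N$, which affects none of the estimates below.

### 3.2 Main results

Let $P_t$ be the law of the observations when $\theta$ is replaced by $t$ and the law of $(X,\zeta)$ is held fixed. This is the experiment of an oracle who knows the whole error law. Define
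$$S_n=N^{-1/2}\sum U_i\psi_i .$$

**Theorem 1.** *Under Assumptions 1–4, the limit $\mathcal I=\lim\mathbb E\,S_nS_n^T$ exists and is positive definite, and $S_n\xrightarrow{d}\mathcal N(0,\mathcal I)$. For every bounded sequence $h_n$, under $P_\theta$,*
$$\log\frac{dP_{\theta+h_n/\sqrt N}}{dP_\theta}=h_n^TS_n-\tfrac12h_n^T\mathcal Ih_n+o_P(1).$$

By the convolution theorem (Hájek, 1970), the limit law of any regular estimator available to the oracle is $\mathcal N(0,\mathcal I^{-1})$ convolved with another law. Our main result is that this bound is attained without the oracle's knowledge.

**Theorem 2.** *(a) Under Assumptions 1–4,*
$$\sqrt N(\hat\theta-\theta)=\mathcal I^{-1}S_n+o_P(1)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}),\qquad \hat{\mathcal I}(\tilde\theta)\xrightarrow{P}\mathcal I .$$
*Hence $\hat\theta$ is regular and efficient, and $N(\hat\theta-\theta)^T\hat{\mathcal I}(\tilde\theta)(\hat\theta-\theta)\xrightarrow{d}\chi^2_q$.*

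*(b) Consider linear regression under Assumptions 1–3, with i.i.d. covariates and $\mathbb E|X_0|^4<\infty$. If $J=\infty$, then $\sqrt N(\hat\theta-\theta)\xrightarrow{P}0$.*

In linear regression with i.i.d. covariates, $\mathcal I=J\Gamma$. For such randomized designs with four moments, $\hat\theta$ therefore has asymptotic covariance $\Gamma^{-1}/J$ for every stationary ergodic error field.

**Remark 3.** Let $W\equiv1$, and suppose the errors have covariance matrix $\Sigma$ on $\mathcal D_n$. By truncation, (3.1) gives $\mathbb E\psi_iZ_j=1_{\{i=j\}}$. Hence $(\mathbb E\psi_i\psi_j)\succeq\Sigma^{-1}$, and $\mathcal I$ is at least the mean precision per site of GLS with the true covariance.

The gain can be arbitrarily large. For $d=1$ take
$$Z_j=\sqrt{1-\sigma^2}\,\Phi^{-1}(\alpha j^2+\xi j+\xi'\bmod 1)+\sigma\epsilon_j,$$
with $\alpha$ irrational, $\xi,\xi'$ uniform and $\epsilon_j$ standard normal, all independent. These errors are pairwise independent standard normals, so neither their covariance nor their marginal density suggests any improvement on least squares. However, $(\xi,\xi')$ can be recovered from the limits of $n^{-1}\sum Z_je^{-2\pi\mathrm i(\alpha j^2+tj)}$. Thus $\psi_j=\epsilon_j/\sigma$ and $\mathcal I=\Gamma/\sigma^2$.

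We next show that Assumption 2 is sharp. Give $\mathbb T^d$ its normalized Haar measure. Let $\mathcal F$ be the set of even spectral densities with $f,1/f\in L^1$, under the complete metric $\|f-g\|_1+\|1/f-1/g\|_1$.

Consider $Y_i=\beta X_i+Z_i$, with scalar $X_i$, $W\equiv1$, and $Z$ centred Gaussian with spectral density $f$, independent of $X$. Let $\Sigma_f$ be the error covariance matrix on $\mathcal D_n$. The GLS estimator is $\hat\beta_f=X^T\Sigma_f^{-1}Y/H_f$, where $H_f=X^T\Sigma_f^{-1}X$. An estimator $\check\beta_n$ *matches GLS at $f$* if $H_f^{1/2}(\check\beta_n-\hat\beta_f)\to0$ in probability when $\beta=0$.

**Theorem 3.** *Let $X$ be a nonzero, centred, stationary Gaussian field whose spectral measure $\nu$ has no atoms (equivalently, $X$ is ergodic). An estimator matching GLS at every $f\in\mathcal F$ exists if and only if $\nu$ has a bounded density. If it does not, every estimator, even one that uses $\nu$, matches GLS only on a meagre subset of $\mathcal F$.*

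The last result concerns the nonparametric component.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\mathbb E\,W_0Z_0^2<\infty$. If $s_0$ is uniform on $\mathcal D_n$ and independent of the fields, then*
$$W_{s_0}\{\hat Y_{s_0}-m^c_{s_0}(\theta)-r_{s_0}\}\xrightarrow{P}0 .$$

Here $W_{s_0}$ is the indicator before the site is held out. The target is the conditional mean of the response given the covariates and all other sampled responses on the infinite lattice.

## 4. Conclusion and Discussion

Under Assumptions 1–4, leaving the spatial dependence unspecified costs nothing to first order. Neither the number of relevant neighbours, nor the smoothness of their joint effect, nor a mixing rate enters the result. Theorem 3 shows that the obstruction to adaptation lies in the spectrum of the covariates.

The results have limits. They are pointwise in the error law, and they give no rate for the remainders or guidance on $K$ in small samples. Independence of covariates and errors is used throughout. In particular, we do not cover an unknown nonlinear function of the neighbouring *responses*, which is the specification of García Arancibia et al. (2026). Infinite information is treated only for i.i.d. covariates. Finally, the domain grows; on a fixed domain even consistent estimability of a slope is a separate question (Datta and Stein, 2025).

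## Appendix A. Proofs of Theorems 1–4

### A.1 Some results for the proofs

Write $\|v\|_n^2=N^{-1}\sum v_i^2$. A *filter of size $b$* is a field $V_i=\sum_jb_j^T(X_{i+j}-\mathbb EX_0)$ with $\sum_j|b_j|\le b$. For $\zeta$-measurable weights $v_i$, independence, Assumption 2 and Minkowski's inequality give
$$\mathbb E\Big[\Big|\sum v_iV_i\Big|^2\,\Big|\,\zeta\Big]\le Cb^2\sum v_i^2 . \tag{A.1}$$

For a bounded sequence $h_n$, put
$$\theta_n=\theta+h_n/\sqrt N,\qquad u_i=m_i^c(\theta_n)-m_i^c(\theta),\qquad D=\sum u_i\partial_i .$$
Coordinatewise, the fields $U$, $U(\theta_n)-U$ and $u-N^{-1/2}h_n^TU$ are filters of sizes $O(1)$, $O(N^{-1/2})$ and $O(N^{-1})$. The functions $m_i$, $m_i^c$ and their first two derivatives have a stationary square-integrable envelope on $\Theta$. Since $X$ and $\zeta$ are independent, (3.1) can be applied conditionally on $X$.

**Lemma 1.** *Under Assumptions 1–3, $\tilde\theta-\theta=O_P(N^{-1/2})$. This remains true if a uniformly chosen response is deleted.*

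*Proof.* Let $\varrho=\log\cosh$, which is Lipschitz and strictly convex. By Assumptions 2 and 3, $\bar m^c$ and its first two derivatives are $O_P(N^{-1/2})$ uniformly on $\Theta$. Subtract $\sum W_i\varrho(Z_i)$ from the criterion and divide by $N$. By the ergodic theorem and the envelope, the result converges uniformly to
$$\mathbb E\,W_0\{\varrho(Z_0+m_0^c(\theta)-m_0^c(t))-\varrho(Z_0)\}.$$
Jensen's inequality, conditionally on $\zeta$, shows that this is positive for $t\neq\theta$. The minimizer is therefore consistent.

The normalized Hessian converges uniformly to a continuous function whose value at $\theta$ is $\mathbb E[W_0\varrho''(Z_0)]\Gamma\succ0$. The normalized gradient at $\theta$ is $-N^{-1}\sum W_i\varrho'(Z_i)U_i+O_P(N^{-1/2})$, which is $O_P(N^{-1/2})$ by (A.1). The mean value theorem gives the rate, and rounding preserves it. Deleting a uniformly chosen response changes all these averages by $O_P(1/N)$. ∎

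**Lemma 2.** *Let Assumptions 1–4 hold, and put $S_B=|B|^{-1/2}\sum_{i\in B}U_i\psi_i$.*

*(a) The limit $\mathcal I$ exists and is positive definite. For any disjoint cubes $B,B'$ whose common side tends to infinity, $(S_B,S_{B'})$ converges in law to two independent $\mathcal N(0,\mathcal I)$ vectors.*

*(b) There are vectors $T_n$ which, for fixed $X$, are test functions of the coordinates in $\mathcal D_n$, and which satisfy*
$$\mathbb E|T_n-S_n|+\mathbb E|DT_n-\mathcal Ih_n|+\mathbb E|T_n(\zeta\oplus(-u))-T_n(\zeta)+\mathcal Ih_n|\to0 . \tag{A.2}$$

*Proof.* Fix a test function $g$, and let $\delta=\|g-\psi_0\|_2$, which can be made arbitrarily small. Define $S_B^g=|B|^{-1/2}\sum_i U_ig_i$, summing over those $i\in B$ for which $g_i$ involves only sites in $B$. As the side of $B$ grows, (A.1) gives
$$\|S_B\|_2\le C,\qquad\|S_B-S_B^g\|_2\le C\delta+o(1), \tag{A.3}$$
with $C$ independent of $g$. By the $L^1$ ergodic theorem,
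$$A_B^g:=|B|^{-1/2}\sum_{j\in B}(\partial_jS_B^g)U_j^T\longrightarrow A^g:=\sum_{j\in\mathbb Z^d}\mathbb E[U_0U_j^T]\,\mathbb E\,\partial_jg\quad\text{in }L^1.$$
The last sum is finite.

By (3.1), $\mathbb E\,S_B^gS_B^T=\mathbb EA_B^g$. Thus every limit point of $\mathbb E\,S_BS_B^T$ is within $C\delta$ of $A^g$. Since $\delta$ is arbitrary, $\mathcal I$ exists and
$$|A^g-\mathcal I|\le C\delta . \tag{A.4}$$
For $g=\tanh z_0$, the matrix $A^g$ is a positive multiple of $\Gamma$. The Cauchy–Schwarz inequality gives $(v^TA^gv)^2\le C|v|^2\,v^T\mathcal Iv$, so $\mathcal I\succ0$.

Let $\varphi(t,t')=\mathbb E\exp(\mathrm i\,t^TS_B+\mathrm i\,t'^TS_{B'})$. In $\nabla_t\varphi$, use (A.3) to replace the two sums in the exponent by $S_B^g$ and $S_{B'}^g$. Then apply (3.1), noting that $S^g_{B'}$ involves no site of $B$. By (A.3) and (A.4),
$$\nabla_t\varphi=-\mathcal It\,\varphi+O(\delta)+o(1)$$
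locally uniformly. Letting $\delta\to0$ and integrating along rays gives $\varphi(t,t')-e^{-t^T\mathcal It/2}\varphi(0,t')\to0$. The same argument in $t'$ completes (a).

For (b), take $B=\mathcal D_n$. For fixed $g$, we have $DS_B^g-A^gh_n\to0$ in $L^1$, since $\|u_i-N^{-1/2}h_n^TU_i\|_2=O(1/N)$. The Taylor remainder $S_B^g(\zeta\oplus(-u))-S_B^g+DS_B^g$ has $L^1$ norm at most
$$C_g\,\mathbb E\big[|U_0|\,G\min(1,G/\sqrt N)\big]\to0,$$
where $G\in L^2$ is the sum of the envelope over the sites involved in $g$. So, with $T_n=S^g_{\mathcal D_n}$, the upper limit in (A.2) is at most $C\delta$. A diagonal choice of $g$ proves (b). ∎

**Lemma 3.** *Under Assumptions 1–4, the cubes of Step 3 satisfy $M^{-1}\sum_BS_BS_B^T\to\mathcal I$ in probability.*

*Proof.* Let $F$ be bounded and continuous. Lemma 2(a) holds for every sequence of pairs of cubes, so $\max_{B\ne B'}|\operatorname{Cov}(F(S_B),F(S_{B'}))|\to0$. Since $M\to\infty$, the average of the $F(S_B)$ converges in $L^2$ to its Gaussian expectation.

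The variables $|S_B|^2$ converge in law, and their means converge to the mean of the limit. They are therefore uniformly integrable, and truncation finishes the proof. ∎

The next lemma is what replaces a mixing rate in the nonparametric step.

**Lemma 4.** *Let Assumption 1 hold, and let $c_n\to c$ be real constants.*

*(a) If $J<\infty$ and (2.2) is computed from $\zeta\oplus c_n$, then $\mathbb E\|\hat\psi-\psi\|_n^2+\mathbb E|\hat\gamma|^2/K\to0$.*

*(b) Suppose $\mathbb EW_0Z_0^2<\infty$. Let $\hat r_i$ be the fitted values of the ridge regression in (2.4), computed from $\zeta\oplus c$ without deletion and multiplied by $W_i$. Then $\mathbb E\|\hat r-r-cW\|_n^2\to0$.*

*Proof.* We start with a deterministic inequality. Suppose
$$\hat\gamma=\Big(\frac1N\sum\varphi_i\varphi_i^T+\frac IK\Big)^{-1}\Big(\frac1N\sum\varphi_iy_i+\Xi\Big).$$
Then $\hat\gamma$ minimizes $\|\gamma^T\varphi-y\|_n^2-2\gamma^T\Xi+|\gamma|^2/K$. Comparing with any $\gamma$ and using Young's inequality,
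$$\|\hat\gamma^T\varphi-y\|_n^2+\frac{|\hat\gamma|^2}{2K}\le\|\gamma^T\varphi-y\|_n^2+\frac{2|\gamma|^2}K+3K|\Xi|^2 . \tag{A.5}$$

Divide $\mathcal D_n$ into its $(K+1)^d$ residue classes modulo $K+1$. List one class as $i_1,\dots,i_m$. Let $\mathcal G_s$ be generated by $W$ and all $\zeta_j$ with $j\notin\{i_{s+1},\dots,i_m\}$. Distinct sites in a class are more than $K$ apart, so $\mathcal G_s$ contains the whole $K$-neighbourhood of $i_s$.

(a) Put $y_{i_s}=\mathbb E[\psi_{i_s}\mid\mathcal G_s]$. By martingale convergence, uniformly in $i$,
$$\|y_i-\psi_i\|_2\le\big\|\psi_0-\mathbb E[\psi_0\mid\zeta_j,|j|\le K]\big\|_2\to0 . \tag{A.6}$$
The vector $\xi_s=\partial_{i_s}\phi_{i_s}-y_{i_s}\phi_{i_s}$ is $\mathcal G_s$-measurable. If a test function $F$ does not involve $z_{i_s},\dots,z_{i_m}$, then (3.1) gives
$$\mathbb E\,\xi_sF=\mathbb E\big[\partial_{i_s}(\phi_{i_s}F)-\psi_{i_s}\phi_{i_s}F\big]=0 .$$
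Such $F$ are dense in $L^2(\mathcal G_{s-1})$, so the $\xi_s$ are martingale differences. Summing over classes, the vector $\Xi=N^{-1}\sum(\partial_i\phi_i-y_i\phi_i)$ satisfies
$$\mathbb E|\Xi|^2\le2(1+J)K(K+1)^d/N=o(1/K).$$

Choose a fixed, finitely supported $\gamma$ with $\|\gamma^T\phi(\zeta\oplus c)-\psi_0\|_2\le\delta$. Replacing $c$ by $c_n$ changes this function uniformly by $o(1)$, and only $o(N)$ sites lie in the boundary layer. With $\varphi=\phi$, the expectation of the right side of (A.5) thus has upper limit at most $\delta^2$. Together with (A.6), this proves (a).

(b) Take $\varphi_i=W_i\phi_i^-$ and $y_{i_s}=\mathbb E[W_{i_s}(Z_{i_s}+c)\mid\mathcal G_{s-1}]$. As in (A.6), $\|y_i-r_i-cW_i\|_2\to0$ uniformly in $i$. Since $\varphi_{i_s}$ is $\mathcal G_{s-1}$-measurable, the vectors $\varphi_i\{W_i(Z_i+c)-y_i\}$ are martingale differences in each class. Again $\mathbb E|\Xi|^2=o(1/K)$, and (A.5) applies as before. ∎

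### A.2 Proofs

**Proof of Theorem 1.** By Lemma 2(a), only the likelihood expansion remains. Put
$$T=h_n^TT_n,\qquad S=\sum u_i\psi_i,\qquad\sigma^2=h_n^T\mathcal Ih_n .$$
By (A.1) and (A.2),
$$\epsilon_n:=\mathbb E|T-S|+\mathbb E|DT-\sigma^2|\to0 .$$
After $m^c(\theta)$ is subtracted from the responses, $P_\theta$ is the law of $(X,\zeta)$ and $P_{\theta_n}$ is the law of $(X,\zeta\oplus u)$. In both, the second field is restricted to $\mathcal D_n$.

Let $\chi:\mathbb R\to[0,1]$ be smooth with compact support, and define
$$\Lambda_t(x)=\chi(x-t\sigma^2)\exp(tx-t^2\sigma^2/2),\qquad0\le t\le1 .$$
Then $\frac{\partial}{\partial t}\Lambda_t=x\Lambda_t-\sigma^2\Lambda_t'$, and both $\Lambda_t$ and $\Lambda_t'$ are bounded by a constant $C_\chi$.

Fix $X$ and a test function $F$ on $\mathcal D_n$ with $|F|\le1$. Put $F_t=F(\zeta\oplus(1-t)u)$, so that $\frac{\partial}{\partial t}F_t=-DF_t$. Applying (3.1) to $F_t\Lambda_t(T)$ gives
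$$\frac d{dt}\mathbb E[F_t\Lambda_t(T)\mid X]=\mathbb E\Big[F_t\big\{(T-S)\Lambda_t(T)+(DT-\sigma^2)\Lambda_t'(T)\big\}\,\Big|\,X\Big].$$
At $t=0$ the integrand on the left is $F(\zeta\oplus u)\chi(T)$, and at $t=1$ it is $F(\zeta)\Lambda_1(T)$. Integrate over $t$, take the supremum over $F$, and average over $X$. In the total variation norm,
$$\big\|P_{\theta_n}-\Lambda_1(T)P_\theta\big\|\le C_\chi\epsilon_n+\mathbb E\{1-\chi(T)\}.$$

The sequence $T$ is tight. Choose $\chi=\chi_n$ equal to one on intervals that increase to $\mathbb R$ so slowly that $C_{\chi_n}\epsilon_n\to0$. Then $dP_{\theta_n}/dP_\theta-\Lambda_1(T)\to0$ in $L^1(P_\theta)$. Moreover, $\Lambda_1(T)=e^{T-\sigma^2/2}$ with probability tending to one. Since $T=h_n^TS_n+o_P(1)$ is tight, taking logarithms proves the expansion. ∎

**Proof of Theorem 2.** By Lemma 1, with probability arbitrarily close to one, $\tilde\theta$ is among a bounded number of grid points within $O(N^{-1/2})$ of $\theta$. It therefore suffices to prove the assertions with $\tilde\theta$ replaced by an arbitrary deterministic sequence $\theta_n=\theta+h_n/\sqrt N$, with $h_n$ bounded.

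(a) We first work under $P_{\theta_n}$. The residual field at $\theta_n$ is then $\zeta\oplus c_n$, with $c_n=-\mathbb E\,m_0(\theta_n)$. Hence $\hat\psi$ is a function of $\zeta$ alone, and both (A.1) and Lemma 4(a) apply. Write
$$\hat U_i\hat\psi_i-U_i\psi_i=U_i(\hat\psi_i-\psi_i)+\{U_i(\theta_n)-U_i\}\hat\psi_i-\bar U(\theta_n)\hat\psi_i .$$
By (A.1), the first two terms contribute $o_P(1)$ to $\hat S_{\mathcal D_n}-S_n$ and to $M^{-1}\sum_B|\hat S_B-S_B|^2$.

For the third term, $\bar U(\theta_n)=O_P(N^{-1/2})$. Its contribution to $\hat S_{\mathcal D_n}$ is $O_P(1)\,N^{-1}\sum\hat\psi_i$, which is $o_P(1)$ because $\mathbb E\psi_0=0$. Its contribution to the mean square over cubes is $O_P(\ell^d/N)\|\hat\psi\|_n^2=o_P(1)$. Lemmas 2–4 now give
$$\hat S_{\mathcal D_n}(\theta_n)-T_n(\zeta^{(n)})\xrightarrow{P}0,\qquad\hat{\mathcal I}(\theta_n)\xrightarrow{P}\mathcal I, \tag{A.7}$$
where $\zeta^{(n)}_i=(W_i,W_i\{Y_i-m_i^c(\theta_n)\})$.

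Both statements in (A.7) concern functions of $X$ and the observed responses. By Theorem 1 and Le Cam's first lemma, $P_\theta$ and $P_{\theta_n}$ are mutually contiguous. So (A.7) also holds under $P_\theta$. Under that law $\zeta^{(n)}=\zeta\oplus(-u)$, and (A.2) yields
$$\hat S_{\mathcal D_n}(\theta_n)=S_n-\mathcal Ih_n+o_P(1).$$
Substitution in (2.3) proves the expansion. Regularity follows from Le Cam's third lemma, and the $\chi^2$ limit from Slutsky's theorem.

(b) We work under $P_\theta$, and write $O^*(x)$ for $O_P(K^Cx)$. Let $G^\circ$ and $b^\circ$ be the two averages in (2.2) at $t=\theta$, and let $\gamma^\circ$ and $\psi^\circ_i$ be the resulting coefficients and fitted values. These depend on $\zeta$ alone and are bounded by $K^C$. Put
$$J_n=\gamma^{\circ T}b^\circ=\|\psi^\circ\|_n^2+|\gamma^\circ|^2/K=\max_\gamma\{2\gamma^Tb^\circ-\gamma^TG^\circ\gamma-|\gamma|^2/K\}.$$
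Apply the ergodic theorem to a fixed $\gamma$ in the last expression. The approximation property of the features then shows that $J_n\to\infty$ in probability when $J=\infty$.

Passing from $\theta$ to $\theta_n$ subtracts $X_j^Th_n/\sqrt N$ from each residual. The ridge inverse has norm at most $K$, so $\hat\gamma-\gamma^\circ=O^*(N^{-1/2})$. By Taylor's formula, the sum $N^{-1/2}\sum\hat U_i\phi_i^l$ changes by
$$-\frac1N\sum_{i,j}\hat U_iX_j^Th_n\,\partial_j\phi_i^l+O^*(N^{-1/2})=-b_l^\circ\,\Gamma h_n+O^*(N^{-1/2}),$$
uniformly in $l\le K$. For the equality, replace $\hat U_i$ by $U_i$ and condition on $\zeta$. Only the terms $j=i$ have nonzero mean, and the variance is $O(K^C/N)$. Together with (A.1), this gives
$$\hat S_{\mathcal D_n}(\theta_n)=N^{-1/2}\sum\hat U_i\psi_i^\circ-J_n\Gamma h_n+o_P(1)=O_P(J_n^{1/2})-J_n\Gamma h_n .$$

Next put $S_B^\circ=|B|^{-1/2}\sum_{i\in B}U_i\psi^\circ_i$. By the Cauchy–Schwarz inequality, $M^{-1}\sum_B|\hat S_B-S_B^\circ|^2=O^*(\ell^d/N)$. Given $\zeta$, the $S_B^\circ$ are independent, with fourth moments $O(K^C)$. Hence
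$$\frac1M\sum_BS_B^\circ S_B^{\circ T}=\|\psi^\circ\|_n^2\,\Gamma+O^*(M^{-1/2}+\ell/n).$$
It follows that $\hat{\mathcal I}(\theta_n)=J_n\Gamma+o_P(1)$. Then (2.3) gives $\sqrt N(\hat\theta-\theta)=O_P(J_n^{-1/2})=o_P(1)$. ∎

**Proof of Theorem 3.** Suppose first that $\nu$ has a bounded density. By Remark 1, Assumptions 1–4 hold with $\Theta=[-1,1]$. The exact log-likelihood ratio is $hN^{-1/2}H_f\hat\beta_f-h^2H_f/(2N)$. Comparing it with Theorem 1 at $h=\pm1$ gives $H_f/N\to\mathcal I$ and $\sqrt N\hat\beta_f=\mathcal I^{-1}S_n+o_P(1)$. By Theorem 2(a), $\hat\theta$ matches GLS.

Now suppose that $\nu$ has no bounded density. Fix an estimator, and put
$$R_n(f)=\mathbb E_f\min\{1,H_f^{1/2}|\check\beta_n-\hat\beta_f|\}.$$
This is a continuous function of the positive definite matrix $\Sigma_f$. For $\eta>0$, the sets $\{f:R_n(f)\le\eta\text{ for all }n\ge k\}$, $k\ge1$, are closed, and they cover every $f$ at which GLS is matched. We show that they have empty interior for some $\eta$ depending only on $d$.

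Densities $1/\kappa$, with $\kappa$ a strictly positive even trigonometric polynomial, are dense in $\mathcal F$: truncate $1/f$ above and below, and take Fejér means. Fix such a $\kappa$, and let $b=\int\kappa\,d\nu$. It suffices to find densities tending to $1/\kappa$ for which $R_n>\eta$, along a sequence $n\to\infty$. In the rest of this proof, $c$ and $C$ depend only on $d$.

*Step 1 (a perturbation).* Let $F_m(\omega)=m^{-d}|\sum_{j\in\mathcal D_m}e^{\mathrm ij\cdot\omega}|^2$ be the Fejér kernel. Let $\omega_m$ attain
$$L_m=m^d\max_\omega\nu\big(\omega+[-1/m,1/m]^d\big).$$
Since $F_m(\omega)\le Cm^d\prod_l(1+m|\omega_l|)^{-2}$, we have $F_m*\nu\le CL_m$. Also $F_m*\nu\to\nu$ weakly, so $L_m\to\infty$. Take $n=2m$, $\epsilon=b/L_m$ and
$$1/f_0=\kappa+\epsilon F_m(\cdot-\omega_m)+\epsilon F_m(\cdot+\omega_m).$$
Then $f_0\to1/\kappa$ in $\mathcal F$.

*Step 2 (eigenvalues).* Let $\Sigma_X$ be the covariance matrix of $X$ on $\mathcal D_n$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_{f_0}^{-1}\Sigma_X$. We claim that, for every fixed $k_0$ and all large $n$,
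$$\sum_j\lambda_j\le CbN,\qquad\lambda_1\ge cbN,\qquad\sum_{j>k_0}\lambda_j\ge bN/2 . \tag{A.8}$$

The Schur complement formula gives $\Sigma_{f_0}^{-1}\preceq\Sigma_{1/f_0}$. Moreover,
$$\operatorname{tr}(\Sigma_{1/f_0}\Sigma_X)=N\int F_n*(1/f_0)\,d\nu\le N\{b+o(1)+2C\epsilon L_m\}.$$
This proves the first bound.

For the second, take a complex vector $v$ on $\mathcal D_n$ whose Fourier transform has modulus $F_m(\cdot-\omega_m)$. Such a vector exists because $n=2m$. Then $v^*\Sigma_{f_0}v\le1/\epsilon$. Since $F_m\ge cm^d$ on $[-1/m,1/m]^d$, we also have $v^*\Sigma_Xv\ge cm^dL_m$. The ratio of the latter form to the former is a lower bound for $\lambda_1$.

For the third, $\Sigma_{f_0}^{-1}\succeq\Sigma_{1/\kappa}^{-1}$. By the Schur formula, $\Sigma_{1/\kappa}^{-1}$ differs from $\Sigma_\kappa$ by a matrix of bounded norm, supported on a boundary layer of fixed width. Thus $\operatorname{tr}(\Sigma_{1/\kappa}^{-1}\Sigma_X)=N\{b+o(1)\}$. Since $\nu$ has no atoms, Wiener's lemma gives $\operatorname{tr}\Sigma_X^2=o(N^2)$. The largest eigenvalue of $\Sigma_{1/\kappa}^{-1}\Sigma_X$ is therefore $o(N)$, and monotonicity of eigenvalues completes (A.8).

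Put $\tau^2=1/\sum_j\lambda_j$ and $\alpha_j=\tau^2\lambda_j$. Then $\sum_j\alpha_j=1$ and $\alpha_j\le1/j$. For some $c_0>0$ depending only on $d$, and $k_0=\lceil2/c_0\rceil$,
$$\alpha_1\ge c_0,\qquad\sum_{j>k_0}\alpha_j\ge c_0,\qquad\alpha_j\le c_0/2\quad(j>k_0). \tag{A.9}$$

*Step 3 (two error laws).* Compare $\Sigma^0=\Sigma_{f_0}$ with $\Sigma^1=\Sigma^0+\tau^2\Sigma_X$. Whiten by $\Sigma^0$ and diagonalize. The errors become $\mathcal N(0,I)$ or $\mathcal N(0,I+A)$, where $A=\operatorname{diag}(\alpha_j)$. The vector $\tau X$ becomes $x\sim\mathcal N(0,A)$. The two data laws satisfy
$$dP^1/dP^0\ge\det(I+A)^{-1/2}\ge e^{-1/2},$$
and the two GLS precisions satisfy $H^1\ge H^0/2$.

Let $\Delta=(H^0)^{1/2}(\hat\beta^0-\hat\beta^1)$ and $y=(I+A)^{-1}x$. Under $P^0$, given $x$, the variable $\Delta$ is centred normal with variance
$$\frac1{|x|^2}\Big|x-\frac{|x|^2}{x^Ty}\,y\Big|^2\ge\min_s\frac{\sum_jx_j^2(\alpha_j-s)^2}{4|x|^2}\ge\frac{c_0^2}{64|x|^2}\min\Big(x_1^2,\sum_{j>k_0}x_j^2\Big).$$
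The last step uses (A.9): any $s$ is at distance at least $c_0/4$ either from $\alpha_1$ or from all $\alpha_j$ with $j>k_0$.

The events $x_1^2\ge c_0$ and $\sum_{j>k_0}x_j^2\ge c_0/2$ are independent. Their probabilities are at least $0.3$ and, by the Paley–Zygmund inequality, $1/12$. Also $\mathbb P(|x|^2>80)\le1/80$. So the variance is bounded below by a constant with probability at least $1/80$. By the triangle inequality,
$$R_n(\Sigma^0)+R_n(\Sigma^1)\ge e^{-1/2}\,\mathbb E^0\min(1,|\Delta|/\sqrt2)\ge3\eta,$$
where $\eta>0$ depends only on $d$.

*Step 4 (return to $\mathcal F$).* Let $f_1=f_0+\tau^2F_{m'}*\nu$. As $m'\to\infty$, $\Sigma_{f_1}\to\Sigma^1$. We can therefore choose $m'$ with $R_n(f_0)+R_n(f_1)>2\eta$. We have $\|f_1-f_0\|_1=\tau^2\nu(\mathbb T^d)\to0$, and
$$\kappa-\tau^2\kappa^2\,(F_{m'}*\nu)\le1/f_1\le1/f_0 .$$
Hence $f_1\to1/\kappa$ in $\mathcal F$ as well. One of $f_0,f_1$ has $R_n>\eta$, as required. The matching set is thus meagre, and by Baire's theorem it is not all of $\mathcal F$. ∎

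**Proof of Theorem 4.** Again write $O^*(x)$ for $O_P(K^Cx)$. By Lemma 1, replacing $\tilde\theta$ by $\theta$ changes each residual by at most $O_P(N^{-1/2})$ times the envelope. Restoring the deleted response affects at most $(2K+1)^d$ terms in each sum of (2.4). Both averages in (2.4), and the vector $\phi^-_{s_0}$, therefore change by $O^*(N^{-1/2})$.

The ridge inverse has norm at most $K$, so
$$W_{s_0}\hat Y_{s_0}=W_{s_0}m_{s_0}(\theta)+\hat r_{s_0}+o_P(1),$$
where $\hat r$ is as in Lemma 4(b) with $c=-\mathbb E\,m_0(\theta)$. Since $s_0$ is uniform and independent of the fields,
$$\mathbb E(\hat r_{s_0}-r_{s_0}-cW_{s_0})^2=\mathbb E\|\hat r-r-cW\|_n^2\to0 .$$
Finally, $m_{s_0}(\theta)+c=m^c_{s_0}(\theta)$, which proves the theorem. ∎
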